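\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\AL}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\proj}[1]{\mathrm{proj}_{#1}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{The conditional gradient augmented Lagrangian method\\ without a dual safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The published guarantees for the conditional gradient augmented Lagrangian method (CGAL) rely on a safeguard that confines the multipliers to a ball. In practice the safeguard is dropped, and accuracy is judged by a certificate whose convergence was left open. We settle both matters for smooth convex objectives on compact domains. With its constant step-size rule and no safeguard, CGAL and its certificate converge on every feasible problem, with no constraint qualification, and the method detects infeasibility. Under Slater's condition the multipliers stay bounded, the rate is $\bigO(1/\sqrt{k})$, and the certificate is $\bigO(\log k/\sqrt{k})$. If moreover the objective is linear, the constraints are equalities and the oracle is exact, then the feasibility gap is $o(1/\sqrt{k})$. The quadratic penalty version cannot match this unless zero is a dual solution. These rates are not uniform over problems. For normalized data with a dual solution of bounded norm, the worst-case complexity of this rule without the safeguard is $\epsilon^{-4}$ up to logarithmic factors, and semidefinite programs attain it.
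\end{abstract}

\section{INTRODUCTION}

This paper concerns convex problems of the form
\begin{equation}\tag{$P$}\label{P}
\underset{x}{\text{minimize}} \quad f(x) \qquad \text{subject to} \quad x\in\X ~~\&~~ Ax\in\K .
\end{equation}
Here $\X$ is a compact convex subset of a Euclidean space, with diameter $D_\X$. The function $f$ is convex with $L_f$-Lipschitz gradient, $A$ is a linear map into $\R^p$, and $\K\subseteq\R^p$ is nonempty, closed and convex. We assume $\norm{A}D_\X>0$. The leading example is the trace-constrained semidefinite program (SDP),
\begin{equation}\label{sdp}
f(x)=\trace(cx),\qquad \X=\{x\in\mathbb{S}^n_+:\trace(x)=\alpha\},\qquad \K=\{b\}.
\end{equation}

CGAL \citep{YFC19} alternates a conditional gradient step on the augmented Lagrangian with a multiplier step. For \eqref{sdp}, its linear minimization oracle computes one extreme eigenvector. CGAL is also the iteration behind the large-scale SDP solver SketchyCGAL \citep{YTFUC21}. These two papers leave three questions about it open.

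\begin{itemize}
\item[$\triangleright$] \emph{Is the safeguard needed?} The $\bigO(1/\sqrt k)$ guarantee requires $\norm{y_k}\le D_\Y$ for the multipliers $y_k$, and it contains the term $D_\Y^2/\sqrt k$. \citet[Appendix~B]{YFC19} report that the method works without this condition, but that they have no guarantee for that case. The default in SketchyCGAL is $D_\Y=+\infty$.
\item[$\triangleright$] \emph{Does the method know when to stop?} CGAL computes an upper bound on its own objective residual. \citet[Section~3.4.4]{YTFUC21} leave open whether this certificate tends to zero, even with the safeguard.
\item[$\triangleright$] \emph{Do the multipliers help?} In experiments CGAL is far faster than HCGM, its quadratic penalty version \citep{YFLC18}. Yet the proven rates of the two methods are the same.
\end{itemize}

We show that CGAL with its constant step-size rule and no safeguard converges on every feasible instance of \eqref{P}, together with its certificate (Theorem~\ref{thm:all}). Under Slater's condition, which \citet{YFC19} already assume, the safeguard can be removed from both of their step-size rules with no loss in the order of convergence (Theorems~\ref{thm:slater} and~\ref{thm:decr}). On every strictly feasible SDP \eqref{sdp} for which zero is not a dual solution, CGAL with an exact oracle reduces the feasibility gap strictly faster than HCGM (Theorem~\ref{thm:faster}). This needs no uniqueness, strict complementarity or error bound.

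The safeguard does matter in the worst case. Without it, the constant rule can take $\Omega(\epsilon^{-4})$ iterations on normalized SDPs, where the safeguarded method takes $\bigO(\epsilon^{-2})$. This exponent is exact (Theorem~\ref{thm:lower}).

The obstacle is the size of the dual steps. The step-size rule alone gives only $\norm{y_k}=\bigO(k^{1/4})$, and with this radius the known bound on the objective does not tend to zero. We therefore compare the run with each of its own earlier iterates, and average these comparisons with the dual step-sizes as weights. The contribution of the multipliers then telescopes with a favorable sign.

Section~\ref{sec:prelim} recalls the facts we need from duality. Section~\ref{sec:alg} describes the method and states the theorems. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

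\paragraph{Notation.}
Norms are Euclidean (Frobenius for matrix variables), and $\norm{A}$ is the induced norm. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Constants in $\bigO(\cdot)$ may depend on the instance and the parameters, but not on the iteration counter.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Duality}
Let $f^\star$ be the optimal value of \eqref{P}, with $f^\star=+\infty$ if the problem is infeasible. An \emph{$\epsilon$-solution} is a point $x\in\X$ with $f(x)-f^\star\le\epsilon$ and $\dist(Ax,\K)\le\epsilon$. The dual function
\[
d(u)=\inf\{f(x)+\ip{u}{Ax-r} : x\in\X,\ r\in\K\}
\]
is concave and upper semicontinuous. Since $\X$ is compact, the minimax theorem \citep{Sion58} gives $\sup_u d(u)=f^\star$. The set $\Y^\star$ of maximizers, the dual solutions, may be empty.

\emph{Slater's condition} asks for a point $x\in\mathrm{relint}\,\X$ with $Ax\in\mathrm{relint}\,\K$. It is equivalent to $0\in\mathrm{relint}(A\X-\K)$, and it implies $\Y^\star\neq\emptyset$ \citep{Rock70}. For \eqref{sdp}, it says that some feasible matrix is positive definite.

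\subsection{Augmented Lagrangian}
For $\lambda>0$, let
\[
\AL_\lambda(x,r,y)=f(x)+\ip{y}{Ax-r}+\tfrac{\lambda}{2}\norm{Ax-r}^2 .
\]
Its minimizer over $r\in\K$ is $r=\proj{\K}(Ax+y/\lambda)$. The vector
\begin{equation}\label{normal}
w=y+\lambda(Ax-r)=\lambda\,(I-\proj{\K})(Ax+y/\lambda)
\end{equation}
is normal to $\K$ at $r$. Both $\proj{\K}$ and $I-\proj{\K}$ are nonexpansive.

\section{ALGORITHM}\label{sec:alg}

Algorithm~\ref{alg} is the iteration of \citet{YFC19}, with an oracle error $\delta_k\ge0$. The oracle is \emph{exact} if $\delta_k=0$. HCGM is the case $y_1=0$, $\sigma_k=0$.

\begin{algorithm}[ht]
\caption{CGAL}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in\X$, $y_1\in\R^p$, $\lambda_0>0$
\For{$k=1,2,\ldots$}
\State $\eta_k=2/(k+1)$ \ and \ $\lambda_k=\lambda_0\sqrt{k+1}$
\State $r_k=\proj{\K}(Ax_k+y_k/\lambda_k)$, \quad $e_k=Ax_k-r_k$, \quad $w_k=y_k+\lambda_ke_k$
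\State $v_k=\nabla f(x_k)+A^\top w_k$
\State Find $s_k\in\X$ with $\ip{v_k}{s_k}\le\min_{s\in\X}\ip{v_k}{s}+\delta_k$
\State $x_{k+1}=x_k+\eta_k(s_k-x_k)$
\State $\bar r_{k+1}=\proj{\K}(Ax_{k+1}+y_k/\lambda_{k+1})$, \quad $\bar e_{k+1}=Ax_{k+1}-\bar r_{k+1}$
\State $y_{k+1}=y_k+\sigma_{k+1}\bar e_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Step-sizes and Certificate}

\paragraph{Dual step.}
Once the safeguard is deleted, the two rules of \citet{YFC19} take the largest $\sigma_{k+1}$ such that
\begin{align}
&\sigma_{k+1}\le\frac{\lambda_0}{2\sqrt{k+1}}, \tag{decr.}\label{decr}\\
&\sigma_{k+1}\le\lambda_0 \quad\&\quad \sigma_{k+1}\norm{\bar e_{k+1}}^2\le\tfrac12\eta_k^2\big(L_f+\lambda_{k+1}\norm{A}^2\big)D_\X^2 . \tag{const.}\label{const}
\end{align}
The second rule is the one used in practice. Fix any number
\[
H\ge\max\Big\{(L_f+\lambda_0\norm{A}^2)D_\X^2,\ \ \lambda_0\max_{x\in\X}\dist^2(Ax,\K),\ \ \norm{y_1}^2/\lambda_0\Big\}.
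\]
For a feasible problem with $y_1=0$, the first term is the largest. We call the steps \emph{admissible} if
\[
0\le\sigma_{k+1}\le\lambda_0 \qquad\&\qquad \sigma_{k+1}\norm{\bar e_{k+1}}^2\le H\eta_k/\sqrt{k}\qquad\text{for all }k\ge1.
\]
Since $\sqrt{k+2}/(k+1)\le1/\sqrt k$, rule \eqref{const} is admissible. So are its safeguarded versions, and so is HCGM.

\paragraph{Certificate.}
Define
\[
\ell_k(x)=f(x_k)+\ip{\nabla f(x_k)}{x-x_k}+\ip{w_k}{Ax-r_k},\qquad d_k=\min_{x\in\X}\ell_k(x).
\]
The affine function $\ell_k$ has gradient $v_k$, so the oracle call already gives $d_k$ up to $\delta_k$. Convexity of $f$ and normality of $w_k$ show that
\begin{equation}\label{minorant}
\ell_k(x)\le f(x)+\ip{w_k}{Ax-r}\qquad\text{for all }x\in\X,\ r\in\K .
\end{equation}
Hence $d_k\le d(w_k)\le f^\star$, and
\[
\gap_k:=f(x_k)-d_k+\tfrac{\lambda_k}{2}\norm{e_k}^2\ \ge\ f(x_k)-f^\star .
\]
For \eqref{sdp}, $\gap_k$ is the error bound (3.10) of \citet{YTFUC21}. Note also that $\dist(Ax_k,\K)\le\norm{e_k}$.

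\subsection{Theoretical Guarantees}

The first theorem needs neither a constraint qualification nor a dual solution.

\begin{theorem}\label{thm:all}
Suppose that the steps are admissible and $\delta_k\le H/\sqrt k$.

(i) If \eqref{P} is feasible, then for every $k\ge2$,
\[
\max\big\{f(x_k)-f^\star,\ \ f^\star-d_k,\ \ \lambda_k\norm{e_k}^2\big\}\ \lesssim\ H\big(\beta_k+\sqrt{\beta_k}\big),
\]
where
\[
\beta_k=\frac{\log(k+2)}{\sqrt k}+\frac1H\inf_u\Big\{f^\star-d(u)+\frac{\norm{u}^2}{\lambda_0\sqrt k}\Big\}\ \longrightarrow\ 0 .
\]
Moreover $f(x_k)\to f^\star$, $\dist(Ax_k,\K)\to0$ and $\gap_k\to0$.

(ii) If \eqref{P} is infeasible, then
\[
d_k\ge\min_\X f+\tfrac14\lambda_k\dist^2(A\X,\K)-CH\log(k+2),
\]
and $w_k$ strictly separates $A\X$ from $\K$ for all large $k$.
\end{theorem}

Slater's condition restores the rate of the safeguarded method. Here the oracle error may grow with $\norm{w_k}$, as it does for an eigenvector routine with relative accuracy.

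\begin{theorem}\label{thm:slater}
Suppose that the steps are admissible and $\delta_k=\bigO((1+\norm{w_k})/\sqrt k)$. Assume that either
\begin{itemize}
\item[(a)] Slater's condition holds, or
\item[(b)] $\Y^\star\ne\emptyset$ and $(y_k)$ is bounded, for instance by a safeguard.
\end{itemize}
Then $(y_k)$ and $(w_k)$ are bounded, $\dist(w_k,\Y^\star)\to0$, and
\[
|f(x_k)-f^\star|+\dist(Ax_k,\K)=\bigO\Big(\frac1{\sqrt k}\Big),\qquad (f^\star-d_k)+|\gap_k|=\bigO\Big(\frac{\log k}{\sqrt k}\Big).
\]
\end{theorem}

Rule \eqref{decr} is not admissible by definition, so it needs its own statement.

\begin{theorem}\label{thm:decr}
Use rule \eqref{decr} with $\delta_k=\bigO(1/\sqrt k)$. If $\Y^\star\neq\emptyset$, then
\[
|f(x_k)-f^\star|+\dist(Ax_k,\K)=\bigO(\log k/\sqrt k),\qquad |\gap_k|=\bigO(\log^2k/\sqrt k).
\]
Under Slater's condition the steps are admissible for some $H$, so Theorem~\ref{thm:slater} applies.
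\end{theorem}

The next theorem separates CGAL from HCGM instance by instance. It covers every strictly feasible SDP of the form \eqref{sdp}.

\begin{theorem}\label{thm:faster}
Suppose that $f$ is linear, $\K=\{b\}$, the oracle is exact, and Slater's condition holds. Under either rule, \eqref{const} or \eqref{decr},
\[
\dist(y_k,\Y^\star)\to0\qquad\text{and}\qquad\norm{Ax_k-b}=o(1/\sqrt k).
\]
Under \eqref{decr}, also $|f(x_k)-f^\star|=o(1/\sqrt k)$. In contrast, HCGM satisfies
\[
\liminf_{k\to\infty}\sqrt k\,\norm{Ax_k-b}\ge\dist(0,\Y^\star)/\lambda_0 .
\]
\end{theorem}

\subsection{Worst-case Complexity}

If $y^\star\in\Y^\star$, then $\beta_k\le\big(\log(k+2)+\norm{y^\star}^2/(\lambda_0H)\big)/\sqrt k$. Up to logarithmic factors, Theorem~\ref{thm:all} then gives the rate $k^{-1/4}$ for the objective residual and for $f^\star-d_k$, and $k^{-3/8}$ for the feasibility gap. The constants depend only on $H$, $\lambda_0$ and $\norm{y^\star}$. None of these exponents can be improved.

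\begin{theorem}\label{thm:lower}
For every $\lambda_0>0$ and every integer $N\ge10^6$, there are an SDP \eqref{sdp} of size $n=N+3$ and a point $x_1\in\X$ with the following properties. We have $\alpha=1$, $\norm{A}\le3$ and $0\preceq c\preceq3\lambda_0I$. Slater's condition holds and $0\in\Y^\star$. For CGAL with $y_1=0$, rule \eqref{const} and an exact oracle, the first $N$ oracle outputs are unique, and
\[
\min_{k\le N}f(x_k)-f^\star\gtrsim\lambda_0N^{-1/4},\qquad f^\star-d_N\gtrsim\lambda_0N^{-1/4},\qquad\norm{Ax_N-b}\gtrsim N^{-3/8}.
\]
\end{theorem}

Take, for example, $\lambda_0=1$ and the class of problems for which $H=18$ is allowed and some dual solution has norm at most one. On this class, the worst-case number of iterations that \eqref{const} needs to reach an $\epsilon$-solution lies between $\Omega(\epsilon^{-4})$ and $\bigO(\epsilon^{-4}\log^2(1/\epsilon))$.

\subsection{Consequences for SketchyCGAL}

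Sketching does not change the iteration, and the dual steps (3.8) of \citet{YTFUC21} are admissible. Their eigenvector accuracy (3.11) gives $\delta_k\le\alpha\norm{c+A^\top w_k}/\sqrt{k+1}$. Their start $x_1=0$ lies outside $\X$, which is harmless. Indeed $\eta_1=1$, and our proofs use only that $\norm{s-x_1}\le D_\X$ for $s\in\X$ and that $\lambda_0\dist^2(Ax_1,\K)\le H$, which holds after enlarging $H$.

Theorem~\ref{thm:slater} therefore applies to every run in which (3.11) is met. Case (b) shows that the certificate converges under a finite safeguard whenever a dual solution exists. Case (a) covers the default setting on strictly feasible SDPs.

The results favor a safeguard whose radius grows slowly, such as $D_{\Y_k}\propto\sqrt{\log(k+1)}$. By the bound of \citet{YFC19}, it costs only a logarithm in the worst case. By Theorem~\ref{thm:slater}, under Slater's condition it is active only finitely often.

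\section{RELATED WORK}\label{sec:related}

{\bf \citet{YFC19}} introduce CGAL and prove the $\bigO(1/\sqrt k)$ rate with the safeguard, building on \citet{YFLC18}. Our one-step estimate \eqref{onestep} is a version of theirs that keeps $d_k$ in place of $f^\star$. They also suggest that the multipliers grow at most logarithmically under \eqref{decr}, which Appendix~\ref{app:decr} confirms.

{\bf \citet{YTFUC21}} add approximate eigenvectors, sketching and the certificate. The constant in their convergence result (Fact~3.1) depends on the radius of the safeguard.

{\bf \citet{Rock76}} bounds the multipliers of the classical augmented Lagrangian method by tracking their distance to a dual solution, under summable errors. We use the same distance, but under \eqref{const} the available error bounds need not be summable.

{\bf \citet{GPL18}}, {\bf \citet{SMF20}} and {\bf \citet{WPW26}} analyze other single-loop combinations of conditional gradient and multiplier steps. In particular, \citet{SMF20} prove that their multipliers stay bounded without a safeguard when a saddle point exists. These methods use diminishing dual step-sizes, and their analyses do not cover \eqref{const}.

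{\bf \citet{LRZ21}} obtain $\bigO(\epsilon^{-2})$ complexity by extrapolating the constraints. {\bf \citet{GLS23}} obtain an $\bigO(1/k)$ rate with a stronger oracle and a curvature assumption. Both concern different algorithms.

{\bf \citet{Jaggi13}} bounds the conditional gradient duality gap at some iterate of a run. Our bounds hold at every iterate. The idea of comparing with earlier iterates, at the cost of a logarithm, comes from the analysis of subgradient methods by {\bf \citet{Zhang04}} and {\bf \citet{SZ13}}. {\bf \citet{Bach15}} explains the duality between subgradient and conditional gradient methods. What we add is inequality \eqref{restart} and the weights \eqref{weights}, which absorb the motion of the multipliers.

{\bf \citet{NY83}} and {\bf \citet{Lan14}} build lower bounds by revealing one new direction per oracle call. We use this device in Theorem~\ref{thm:lower}, where it serves to steer the adaptive step-size.

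\section{CONCLUSIONS}\label{sec:concl}

CGAL with rule \eqref{const} needs no safeguard to converge or to certify its accuracy. Under Slater's condition, neither rule needs one to converge at rate $\bigO(1/\sqrt k)$. The role of the safeguard under \eqref{const} is to make that rate uniform over problems.

Some questions remain. We do not know whether the logarithmic factors are necessary, or whether the objective residual in Theorem~\ref{thm:faster} is also $o(1/\sqrt k)$ under \eqref{const}. That theorem is qualitative and does not establish the $\bigO(1/k)$ rate seen in experiments. We have not treated the additional non-smooth term in the template of \citet{YFC19}.

\appendix

\section{Proof of convergence}

Divide $f$ and $\delta_k$ by $H$, multiply $A$ and $\K$ by $\sqrt{\lambda_0/H}$, divide $y_k$ by $\sqrt{\lambda_0H}$, and divide $\sigma_k$ and $\lambda_k$ by $\lambda_0$. This leaves the primal iterates unchanged. We may thus assume $\lambda_0=H=1$, so that
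\[
(L_f+\norm{A}^2)D_\X^2\le1,\qquad\dist(Ax,\K)\le1\ \text{ on }\X,\qquad\norm{y_1}\le1 .
\]
Put $T_k=k(k-1)/2$ and $S_k=1+\sum_{j=2}^k\sigma_j\le k$. Define
\[
\AL_k=\AL_{\lambda_k}(x_k,r_k,y_k),\qquad\bar\AL_k=\AL_{\lambda_k}(x_k,\bar r_k,y_k),\qquad q_k=d_k-\tfrac38\lambda_k\norm{e_k}^2 .
\]
By the choice of $r_k$, we have $\AL_k\le\bar\AL_k$ for $k\ge2$. Also
\begin{equation}\label{basic}
\ell_k(x_k)=\AL_k+\tfrac{\lambda_k}2\norm{e_k}^2,\qquad T_kx_k=T_jx_j+\sum_{t=j}^{k-1}t\,s_t\quad(j<k).
\end{equation}
A lower bound on $q_k$ controls both $d_k$ and the feasibility gap. Until Appendix~\ref{app:decr}, the steps are admissible. In particular, $\sigma_k\le1$ and $\sigma_k\norm{\bar e_k}^2\le3k^{-3/2}$.

\begin{lemma}\label{lem:apriori}
Whatever the oracle errors,
\[
\norm{y_k}\lesssim S_k^{1/4},\qquad\norm{e_k}\lesssim1,\qquad\norm{\bar e_{k+1}}\lesssim1,\qquad|q_{k+1}-q_k|\lesssim k^{-1/2}.
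\]
\end{lemma}

\begin{proof}
We have $\norm{y_j-y_{j-1}}\le\sqrt{3\sigma_j}\,j^{-3/4}$. Split the sum at $S=S_k$ and apply Cauchy--Schwarz to the second part:
\[
\sum_{j=2}^k\sqrt{\sigma_j}\,j^{-3/4}\le\sum_{j\le S}j^{-3/4}+\sqrt S\Big(\sum_{j>S}j^{-3/2}\Big)^{1/2}\lesssim S^{1/4}.
\]
This bounds $y_k$. Nonexpansiveness of the projection gives $\norm{e_k}\le1+\norm{y_k}/\lambda_k$ and $\norm{\bar e_{k+1}}\le1+\norm{y_k}/\lambda_{k+1}$.

From iteration $k$ to $k+1$, both $Ax_k$ and $y_k/\lambda_k$ move by at most $C/k$. Hence so do $r_k$ and $e_k$, and $w_k$ moves by at most $C/\sqrt k$. Moreover $\norm{w_k}\lesssim\sqrt k$, and $\norm{As-r_k}\lesssim1$ for $s\in\X$. It follows that $\ip{w_k}{As-r_k}$ and $\lambda_k\norm{e_k}^2$ change by at most $C/\sqrt k$. The linearization of $f$, evaluated at $s$, changes by at most $CL_fD_\X^2\eta_k$. These estimates are uniform in $s$, which proves the last claim.
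\end{proof}

\subsection{Comparison with earlier iterates}

Fix $N\ge1$, and let $\kappa\ge1$ satisfy $\delta_t\le\kappa/\sqrt t$ for $t\le N$.

\begin{lemma}\label{lem:compare}
For $1\le j<k\le N+1$ and every $u$ with $d(u)>-\infty$,
\begin{align}
T_k\bar\AL_k&\le T_j\AL_j+\sum_{t=j}^{k-1}t\Big(q_t+\frac{C\kappa}{\sqrt t}\Big),\label{sum}\\
T_k\Big(\ip{y_k-u}{\bar e_k}+\tfrac{\lambda_k}2\norm{\bar e_k}^2\Big)&\le\sum_{t=1}^{k-1}t\Big(q_t-d(u)+\frac{C\kappa}{\sqrt t}\Big),\label{anchor}\\
T_k\ip{y_k-y_j}{\bar e_k}&\le\sum_{t=j}^{k-1}t\Big(q_t-q_j+\frac{C\kappa}{\sqrt t}\Big).\label{restart}
\end{align}
\end{lemma}

\begin{proof}
The dual update, the optimality of $\bar r_{t+1}$ and the smoothness of $f$ give
\begin{align*}
\bar\AL_{t+1}-\sigma_{t+1}\norm{\bar e_{t+1}}^2
&=\AL_{\lambda_{t+1}}(x_{t+1},\bar r_{t+1},y_t)\le\AL_{\lambda_{t+1}}(x_{t+1},r_t,y_t)\\
&\le\AL_t+\eta_t\ip{v_t}{s_t-x_t}+(\lambda_{t+1}-\lambda_t)\big(\tfrac12\norm{e_t}^2+\eta_t\norm{e_t}\big)+\frac{\eta_t}{\sqrt t}.
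\end{align*}
Here $\ip{v_t}{s_t-x_t}\le d_t+\delta_t-\ell_t(x_t)$ and $\lambda_{t+1}-\lambda_t\le\eta_t\lambda_t/4$. With \eqref{basic} and $\norm{e_t}\lesssim1$, we get
\begin{equation}\label{onestep}
\bar\AL_{t+1}\le(1-\eta_t)\AL_t+\eta_t\Big(q_t+\frac{C\kappa}{\sqrt t}\Big)+\sigma_{t+1}\norm{\bar e_{t+1}}^2 .
\end{equation}
The last term is at most $\eta_t/\sqrt t$. Multiply by $T_{t+1}$ and sum, using $T_{t+1}(1-\eta_t)=T_t$, $T_{t+1}\eta_t=t$ and $\AL_t\le\bar\AL_t$. This proves \eqref{sum}. Its case $j=1$ gives \eqref{anchor}, because $T_1=0$ and $f(x_k)+\ip{u}{\bar e_k}\ge d(u)$.

For \eqref{restart}, apply \eqref{minorant} to $\ell_j$ at $(x_k,\bar r_k)$:
\[
\bar\AL_k-\ell_j(x_k)\ge\ip{y_k-y_j-\lambda_je_j}{\bar e_k}+\tfrac{\lambda_k}2\norm{\bar e_k}^2\ge\ip{y_k-y_j}{\bar e_k}-\frac{\lambda_j^2}{2\lambda_k}\norm{e_j}^2 .
\]
Since $\ell_j$ is affine and at least $d_j$ on $\X$, \eqref{basic} gives
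\[
T_k\ell_j(x_k)\ge T_j\big(\AL_j+\tfrac{\lambda_j}2\norm{e_j}^2\big)+\sum_{t=j}^{k-1}t\,d_j .
\]
Combining these two inequalities with \eqref{sum}, we obtain
\begin{equation}\label{almost}
T_k\ip{y_k-y_j}{\bar e_k}\le\sum_{t=j}^{k-1}t\Big(q_t-d_j+\frac{C\kappa}{\sqrt t}\Big)+\frac{\lambda_j^2\norm{e_j}^2}2\Big(\frac{T_k}{\lambda_k}-\frac{T_j}{\lambda_j}\Big).
\end{equation}
From $\sqrt{1-a}\le1-a/2$ it follows that
\[
\frac{T_{t+1}}{\lambda_{t+1}}-\frac{T_t}{\lambda_t}=\frac t{2\lambda_t}\Big((t+1)\sqrt{\tfrac{t+1}{t+2}}-(t-1)\Big)\le\frac t{\lambda_t}\Big(\frac34+\frac1{4(t+2)}\Big).
\]
As $\lambda_j\le\lambda_t$ and $\norm{e_j}\lesssim1$, the last term of \eqref{almost} is at most $\sum_{t=j}^{k-1}t\big(\tfrac38\lambda_j\norm{e_j}^2+C/\sqrt t\big)$. The coefficient $3/8$ is the one in the definition of $q_j$, so \eqref{restart} follows.
\end{proof}

\subsection{From averages to the last iterate}

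The quantities $q_1,\dots,q_N$, $y_N$ and $S_N$ do not depend on $\sigma_{N+1}$. To estimate them, we may therefore replace $\sigma_{N+1}$ by its largest admissible value. Then $\sigma_{N+1}\gtrsim N^{-3/2}$ by Lemma~\ref{lem:apriori}. For $1\le t,j\le N$, put
\begin{equation}\label{weights}
\omega_t=t\sum_{k=t+1}^{N+1}\frac{\sigma_k}{T_k},\qquad\Omega_j=\sum_{t=j}^N\omega_t,\qquad m_j=\frac1{\Omega_j}\sum_{t=j}^N\frac{\omega_t}{\sqrt t},\qquad Q_j=\max_{j\le t\le N}q_t .
\end{equation}
We have $\Omega_1=\sum_{k=2}^{N+1}\sigma_k\le N$ and $\Omega_N\gtrsim N^{-5/2}$. The means $m_j$ are nonincreasing, and $m_j\le j^{-1/2}$. Write $\Lambda=\log(N+2)$.

\begin{lemma}\label{lem:last}
For every $J\le N$, we have $q_N\ge Q_J-C\kappa\Lambda\,m_J$.
\end{lemma}

\begin{proof}
For any vector $u$,
\begin{equation}\label{telescope}
\sigma_k\ip{y_k-u}{\bar e_k}=\ip{y_k-u}{y_k-y_{k-1}}\ge\tfrac12\norm{y_k-u}^2-\tfrac12\norm{y_{k-1}-u}^2 .
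\end{equation}
Multiply \eqref{restart} by $\sigma_k/T_k$ and sum over $j<k\le N+1$. By \eqref{telescope} with $u=y_j$, the left side is nonnegative. Hence
\begin{equation}\label{tail}
\sum_{t=j}^N\omega_t(q_j-q_t)\le C\kappa\sum_{t=j}^N\frac{\omega_t}{\sqrt t}\qquad\text{for every }j\le N .
\end{equation}

Given $j$, let $i\ge j$ be the largest index with $\Omega_i\ge\Omega_j/2$, and let $j'\ge j$ attain $Q_j$. If $j'\ge i$, then $Q_i=Q_j$. Otherwise apply \eqref{tail} at $j'$. All terms on its left side are nonnegative, so $\Omega_i(Q_j-Q_i)\le C\kappa\,\Omega_jm_j$. In both cases $Q_i\ge Q_j-C\kappa m_j$.

If $i=N$, this bounds $q_N$. If $i<N$, then more than half of the weight $\Omega_j$ lies on $[j,i]$, so $i^{-1/2}\le2m_j$. Lemma~\ref{lem:apriori} gives $Q_{i+1}\ge Q_i-Ci^{-1/2}$. Thus
\[
Q_{i+1}\ge Q_j-C\kappa m_j\qquad\text{and}\qquad\Omega_{i+1}<\Omega_j/2 .
\]
Start at $j=J$ and repeat. There are at most $1+\log_2(\Omega_1/\Omega_N)\lesssim\Lambda$ rounds, and each loses at most $C\kappa m_J$.
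\end{proof}

The next lemma gives two bounds. The first is useful when the dual steps have been short, and the second when they have been long.

\begin{lemma}\label{lem:two}
Let \eqref{P} be feasible, and put $\varepsilon_u=f^\star-d(u)$. For every $u$,
\begin{align}
f^\star-q_N&\lesssim\varepsilon_u+\frac{\norm{u}^2+\norm{y_N}^2+\kappa\Lambda}{\sqrt N},\label{boundA}\\
f^\star-q_N&\lesssim\varepsilon_u+\frac{\norm{u}^2+\kappa\Lambda}{\sqrt{S_N}}.\label{boundB}
\end{align}
Only the steps $\sigma_2,\dots,\sigma_N$ need to be admissible.
\end{lemma}

\begin{proof}
Take $k=N+1$ in \eqref{anchor} and minimize its left side over $\bar e_k$:
\[
\frac1{T_{N+1}}\sum_{t=1}^Nt\,(f^\star-q_t)\le\varepsilon_u+\frac{\norm{y_{N+1}-u}^2}{2\lambda_{N+1}}+\frac{C\kappa}{\sqrt N}.
\]
The summands are nonnegative, and the indices $t\ge J=\lceil N/2\rceil$ carry at least $3/4$ of the weight. So $f^\star-Q_J$ is at most $4/3$ times the right side. Lemma~\ref{lem:last} and $\norm{y_{N+1}-y_N}\le2$ now give \eqref{boundA}.

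If $S_N<2$, then $\norm{y_N}\lesssim1$, and \eqref{boundA} implies \eqref{boundB}. Otherwise $\Omega_1\ge S_N/2\ge1$. Multiply \eqref{anchor} by $\sigma_k/T_k$, sum over $2\le k\le N+1$, and use \eqref{telescope}. This gives
\[
f^\star-Q_1\le\varepsilon_u+\frac{\norm{y_1-u}^2}{2\Omega_1}+C\kappa m_1 .
\]
To bound $m_1$, use $\sigma_k\le1$ and split the last sum below at $k=\Omega_1$:
\[
\Omega_1m_1=\sum_{k=2}^{N+1}\frac{\sigma_k}{T_k}\sum_{t<k}\sqrt t\le2\sum_{k=2}^{N+1}\frac{\sigma_k}{\sqrt k}\le6\sqrt{\Omega_1}.
\]
Lemma~\ref{lem:last} with $J=1$ gives \eqref{boundB}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

Here $\kappa=1$. Suppose first that \eqref{P} is feasible. Fix $N\ge2$ and $u$, and put $\Gamma=\norm{u}^2+\Lambda$ and $\beta=\varepsilon_u+\Gamma/\sqrt N$.

\paragraph{Convergence of feasibility and of the lower bound.}
Lemma~\ref{lem:two} and $\norm{y_N}^2\lesssim\sqrt{S_N}$ give
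\[
(f^\star-d_N)+\tfrac38\lambda_N\norm{e_N}^2\lesssim\beta+\min\Big\{\sqrt{S_N/N},\ \Gamma/\sqrt{S_N}\Big\}\le\beta+\sqrt\beta .
\]
The last step bounds the minimum by the geometric mean. Both terms on the left are nonnegative.

\paragraph{Convergence of objective.}
For general $\kappa$, \eqref{sum} with $j=1$ and $q_t\le f^\star$ gives
\begin{equation}\label{ALbound}
\AL_N\le\bar\AL_N\le f^\star+\frac{C\kappa}{\sqrt N},\qquad\text{hence}\qquad f(x_N)-f^\star\le\frac{C\kappa}{\sqrt N}+\norm{y_N}\norm{e_N}.
\end{equation}
By Lemma~\ref{lem:apriori}, \eqref{boundB} and $S_N\le N$,
\[
\norm{y_N}^2\norm{e_N}^2\lesssim\sqrt{S_N/N}\,(f^\star-q_N)\lesssim\varepsilon_u+\Gamma/\sqrt N=\beta .
\]
Taking the infimum over $u$ proves the bound in (i). Since $\inf_u\varepsilon_u=0$, we have $\beta_k\to0$. Every cluster point of $(x_k)$ is then feasible, so $\liminf f(x_k)\ge f^\star$ by compactness. The stated limits follow.

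\paragraph{Infeasible problems.}
By \eqref{sum}, Young's inequality and Lemma~\ref{lem:apriori},
\[
Q_1+C\ge\bar\AL_{N+1}\ge\min_\X f+\tfrac14\lambda_{N+1}\norm{\bar e_{N+1}}^2-\frac{\norm{y_{N+1}}^2}{\lambda_{N+1}}\ge\min_\X f+\tfrac14\lambda_N\dist^2(A\X,\K)-C .
\]
Lemma~\ref{lem:last} gives $d_N\ge q_N\ge Q_1-C\Lambda$, which is the bound in (ii). The distance is positive because $A\X$ is compact and $\K$ is closed. So eventually $d_N>\max_\X f$. Then \eqref{minorant} gives $\ip{w_N}{Ax-r}\ge d_N-\max_\X f>0$ for all $x\in\X$ and $r\in\K$. \qed

\subsection{Proof of Theorem~\ref{thm:slater}}

Put $W_N=\max_{t\le N}\norm{w_t}$. At horizon $N$ we may take $\kappa=\kappa_N=\bigO(1+W_N)$.

\paragraph{Boundedness in case (a).}
Let $\mathcal E$ be the linear span of $A\X-\K$. By Slater's condition, $A\X-\K$ contains a ball of some radius $\rho>0$ around the origin of $\mathcal E$. Minimizing over this ball in \eqref{minorant} gives $d_k\le\max_\X f-\rho\norm{\proj{\mathcal E}w_k}$. Since $w_k-y_1\in\mathcal E$, it follows that
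\begin{equation}\label{coercive}
\norm{w_k}=\bigO(1+f^\star-d_k).
\end{equation}
Now use \eqref{boundA} with $u=0$ and $\norm{y_N}^2\lesssim\sqrt N$. We get
\[
\norm{w_N}\le\bigO(1)+\bigO(\Lambda/\sqrt N)\,W_N .
\]
The coefficient of $W_N$ is eventually below $1/2$, so $(w_k)$ is bounded.

Next, put $\theta_k=\sigma_k/\lambda_k\in[0,1]$ and $\bar w_k=y_{k-1}+\lambda_k\bar e_k$. The dual update and \eqref{normal} give
\begin{equation}\label{average}
y_k=(1-\theta_k)y_{k-1}+\theta_k\bar w_k,\qquad\norm{\bar w_k-w_k}\le\norm{y_k-y_{k-1}}\to0 .
\end{equation}
Hence $(y_k)$ is bounded.

\paragraph{Boundedness in case (b).}
For $y^\star\in\Y^\star$, we have $\AL_k\ge f^\star+\ip{y_k-y^\star}{e_k}+\frac{\lambda_k}2\norm{e_k}^2$. With \eqref{ALbound}, this is a quadratic inequality in $\norm{e_k}$. It yields
\begin{equation}\label{quadratic}
\lambda_k\norm{e_k}\lesssim\norm{y_k-y^\star}+\sqrt{\kappa_k}\qquad(k\ge2).
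\end{equation}
Therefore $W_k=\bigO(1+\sqrt{W_k})$, and $(w_k)$ is bounded.

\paragraph{Rates.}
In both cases $\kappa_k$ is bounded, and $\norm{e_k}=\norm{w_k-y_k}/\lambda_k=\bigO(k^{-1/2})$. The upper bound on the objective follows from \eqref{ALbound}, and the lower bound from $f(x_k)-f^\star\ge-\norm{y^\star}\norm{e_k}$. Inequality \eqref{boundA} with $u=y^\star$ bounds $f^\star-d_k$, and hence $\gap_k$. Finally, $d(w_k)\ge d_k\to f^\star$. By upper semicontinuity of $d$, every cluster point of the bounded sequence $(w_k)$ lies in $\Y^\star$. \qed

\subsection{Decreasing bound on step-size: proof of Theorem~\ref{thm:decr}}\label{app:decr}

Choose $H$ so that $\delta_k\le H/\sqrt k$, and normalize as before. The identity in \eqref{average} and $\norm{\bar w_k}\le\lambda_k+\norm{y_{k-1}}$ give $\norm{y_k}\le\norm{y_{k-1}}+\sigma_k$. So $\norm{y_k}\lesssim\sqrt k$. As in Lemma~\ref{lem:apriori}, it follows that $\norm{e_k}\lesssim1$, $\norm{\bar e_{k+1}}\lesssim1$ and $\norm{\bar e_{k+1}-e_k}\lesssim1/k$. Since $\sigma_{k+1}=\eta_k\lambda_k/4$,
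\[
\sigma_{k+1}\norm{\bar e_{k+1}}^2\le\tfrac14\eta_k\lambda_k\norm{e_k}^2+C\eta_k/\sqrt k .
\]
Estimate \eqref{onestep} needs only $\norm{e_t}\lesssim1$, so it holds here. As $q_k+\frac14\lambda_k\norm{e_k}^2\le f^\star$, summing it gives \eqref{ALbound}. Consequently \eqref{quadratic} holds with $\kappa_k=1$, for $\bar e_k$ as well as for $e_k$, and $\ip{y_k-y^\star}{\bar e_k}\le C/\sqrt k$.

By \eqref{telescope}, $\norm{y_k-y^\star}^2$ grows by at most $C/k$ per step. Thus $\norm{y_k}^2$, $k\norm{e_k}^2$ and $k\norm{\bar e_k}^2$ are all $\bigO(\log k)$. The rates for the objective and the feasibility gap follow as above.

These bounds also show that $\sigma_2,\dots,\sigma_N$ are admissible with $H$ replaced by some $H_N=\bigO(\log N)$. Apply \eqref{boundA} with $u=y^\star$ in that normalization and scale back. This gives $f^\star-q_N=\bigO(\log^2N/\sqrt N)$, which bounds $\gap_N$.

Under Slater's condition, \eqref{coercive} and \eqref{average} now show that $w_k$, $\bar w_k$ and $y_k$ are bounded. Hence $\sigma_k\norm{\bar e_k}^2=\bigO(k^{-3/2})$, and the steps are admissible for a fixed $H$. \qed

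\section{Comparison with the penalty method}

We prove Theorem~\ref{thm:faster}, again with $\lambda_0=1$. Theorem~\ref{thm:slater} applies to both rules and to HCGM. For HCGM we have $w_k=\lambda_k(Ax_k-b)$, so its claim follows from $\dist(w_k,\Y^\star)\to0$.

Consider now \eqref{const} or \eqref{decr}. Here $e_t=\bar e_t=Ax_t-b$ and $d_t=d(w_t)$. Write
\[
z_t=\lambda_te_t=w_t-y_t,\qquad g_t=As_t-b,\qquad\phi_t=f^\star-d_t\ge0,
\]
and let $\Pi$ be the projection onto $\Y^\star$. The sequence $(z_t)$ is bounded, and we must show that it tends to zero. It satisfies
\begin{equation}\label{zrec}
z_{t+1}=(1-\alpha_t)z_t+h_tg_t,\qquad h_t=\eta_t\lambda_{t+1}\asymp t^{-1/2},\qquad1-\alpha_t=(1-\eta_t)\frac{\lambda_{t+1}}{\lambda_t}\le\frac t{t+1},
\end{equation}
with $\alpha_t=\bigO(1/t)$. The vectors $g_t$ need not become small. The idea is to project out the subspace in which they keep oscillating.

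\paragraph{The optimal face.}
The compact convex set $\mathcal C=\{(f(x)-f^\star,Ax-b):x\in\X\}$ contains the origin. Let $\mathcal F$ be the face of $\mathcal C$ that has the origin in its relative interior. Let $\chi_t$ be the distance from $(f(s_t)-f^\star,g_t)$ to $\mathcal F$.

The probability measure that gives mass $t/T_k$ to $(f(s_t)-f^\star,g_t)$, for $t<k$, has barycenter $(f(x_k)-f^\star,e_k)\to0$. Every weak limit of these measures has barycenter zero, and is therefore supported on the face $\mathcal F$. Hence
\begin{equation}\label{chi}
\frac1j\sum_{t=j}^{2j}\chi_t\to0 .
\end{equation}

Let $\mathcal G$ be the set of second components of $\mathcal F$, and let $P$ be the orthogonal projection onto $\mathcal G^\perp$. Then $\norm{Pg_t}\le\chi_t$. For $u\in\Y^\star$, the functional $(a,g)\mapsto a+\ip{u}{g}$ is nonnegative on $\mathcal C$ and zero at the origin, so it vanishes on $\mathcal F$. Thus
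\[
\ip{w_t-u}{g}=a+\ip{w_t}{g}\ge-\phi_t\qquad\text{for all }(a,g)\in\mathcal F .
\]
Since $\mathcal G$ is a neighborhood of zero in its span, $\norm{(I-P)(w_t-u)}=\bigO(\phi_t)$, uniformly in $u\in\Y^\star$. Choosing $g\in\mathcal G$ within $\chi_t$ of $g_t$, we get
\[
\ip{(I-P)(w_t-u)}{g_t}\ge-\phi_t-\bigO(\phi_t\chi_t).
\]
Put $\varrho_t(u)=f(s_t)-f^\star+\ip{u}{g_t}\ge0$. The oracle is exact, so $\ip{w_t-u}{g_t}=-\phi_t-\varrho_t(u)$. Subtracting the previous inequality gives
\begin{equation}\label{projected}
\ip{P(w_t-u)}{g_t}\le-\varrho_t(u)+\bigO(\phi_t\chi_t)\qquad\text{for all }u\in\Y^\star .
\end{equation}

\paragraph{Slow intervals.}
Fix $B\ge1$. Call $[j,k]$ \emph{slow} if $j\le k\le2j$ and $\sigma_t\le B/\sqrt t$ for $j<t\le k$. Below, $o(1)$ refers to $j\to\infty$, uniformly over slow intervals. We claim that
\begin{equation}\label{errors}
\sum_{t=j}^{k-1}\big(h_t\phi_t\chi_t+h_t^2\chi_t^2\big)=o(1).
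\end{equation}
Since $\chi_t$ is bounded, \eqref{chi} handles the second term.

On a slow interval, \eqref{zrec} gives $w_{t+1}=w_t+h_tg_t+\bigO(1/t)$. Also $\ip{w_t-u}{g_t}\le d(w_t)-d(u)$ for every $u$. Expand $\norm{w_{t+1}-u}^2$ and sum. For $u$ in a bounded set and $j\le i<i'\le k$, we get
\begin{equation}\label{subgrad}
2\sum_{t=i}^{i'-1}h_t\big(d(u)-d(w_t)\big)\le\norm{w_i-u}^2+\bigO\Big(\frac{i'-i}j\Big).
\end{equation}
Taking $u=\Pi w_j$ shows that $\sum_{t=j}^{k-1}h_t\phi_t=\bigO(1)$.

Fix $\tau>0$, and call $t\in[j,k)$ \emph{high} if $\phi_t>\tau/\sqrt j$. There are $\bigO(j/\tau)$ high indices. Split them into maximal runs of consecutive indices. For a run that starts at $j$, use \eqref{subgrad} with $i=j$ and $u=\Pi w_j$, so that $\norm{w_i-u}=o(1)$. For any other run, let $i$ be the index just before it and use $u=w_i$, noting that $\phi_i\le\tau/\sqrt j$. Adding over the runs gives
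\[
\sum_{t=j}^{k-1}h_t\big(\phi_t-\tau/\sqrt j\big)_+\le\bigO(1/\tau)+o(1).
\]
Therefore
\[
\sum_{t=j}^{k-1}h_t\phi_t\chi_t\le\bigO\Big(\frac\tau j\Big)\sum_{t=j}^{2j}\chi_t+\bigO(1/\tau)+o(1).
\]
Let $j\to\infty$ and then $\tau\to\infty$. This proves \eqref{errors}.

\paragraph{Convergence of feasibility.}
Since $\norm{e_t}^2=\bigO(1/t)$, under both rules $\sigma_t$ is at least a positive constant times $t^{-1/2}$. So $\sum_t\theta_t=\infty$. Define $u_t\in\Y^\star$ by $u_1=\Pi y_1$ and $u_t=(1-\theta_t)u_{t-1}+\theta_t\Pi\bar w_t$. By \eqref{average}, the difference $\nu_t=u_t-y_t$ satisfies
\[
\nu_t=(1-\theta_t)\nu_{t-1}+\theta_t(\Pi\bar w_t-\bar w_t),\qquad\Pi\bar w_t-\bar w_t\to0 .
\]
Thus $\nu_t\to0$, which proves $\dist(y_t,\Y^\star)\to0$. On slow intervals we also get $\nu_{t+1}-\nu_t=o(1/t)$.

Let $\xi_t=P(w_t-u_t)=P(z_t-\nu_t)$. Then $\xi_t-z_t\to0$, because $\norm{(I-P)(w_t-u_t)}=\bigO(\phi_t)$. On a slow interval, \eqref{zrec} gives $\xi_{t+1}=(1-\alpha_t)\xi_t+h_tPg_t+o(1/t)$. By \eqref{projected} with $u=u_t$,
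\[
\norm{\xi_{t+1}}^2\le\frac t{t+1}\norm{\xi_t}^2+\bigO\big(h_t\phi_t\chi_t+h_t^2\chi_t^2\big)+o(1/t).
\]
Together with \eqref{errors}, this yields
\begin{equation}\label{contract}
\norm{z_k}^2\le\frac jk\norm{z_j}^2+o(1)\qquad\text{for slow intervals }[j,k].
\end{equation}

Fix $\epsilon>0$. Under either rule there is a $B$ such that $\norm{z_t}\ge\epsilon$ implies $\sigma_t\le B/\sqrt t$. Given $k$, let $j$ be the last index in $[k/2,k]$ with $\norm{z_j}<\epsilon$, or $j=\lceil k/2\rceil$ if there is none. Then $[j,k]$ is slow. By \eqref{contract}, the finite number $Z=\limsup\norm{z_k}^2$ satisfies $Z\le\max\{\epsilon^2,Z/2\}$. Since $\epsilon$ is arbitrary, $z_k\to0$.

\paragraph{Convergence of objective under \eqref{decr}.}
Now every interval $[j,k]$ with $j=\lceil k/2\rceil$ is slow. Since $z_t\to0$, we have $w_{t+1}=w_t+h_tg_t+o(1/t)$. Take $u=\Pi w_j$, expand $\norm{P(w_{t+1}-u)}^2$, and use \eqref{projected} and \eqref{errors}. This gives $\sum_{t=j}^{k-1}h_t\varrho_t(u)=o(1)$.

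Put $F_k=T_k(f(x_k)-f^\star)$. By \eqref{basic} and $\varrho_t(u)\ge0$,
\[
F_k-F_j=\sum_{t=j}^{k-1}t\,\varrho_t(u)-\ip{u}{T_ke_k-T_je_j}=o(k^{3/2}).
\]
Summing over dyadic scales gives $F_k=o(k^{3/2})$, which is the claim. \qed

\section{Proof of the lower bound}

We prove Theorem~\ref{thm:lower}. After scaling the cost, we may assume $\lambda_0=1$. The run has two phases. First the residuals are small, the dual steps are long, and the multiplier drifts away from the origin. Then orthogonal residuals force short steps, and the multiplier has no time to return. A separate group of coordinates makes the oracle pick the atoms in a prescribed order.

\paragraph{The instance.}
Let $M=\lceil200\sqrt N\rceil$ and $\gamma=\frac15M^{-3/4}$. Note that $M+1\le N/4$. Let $\mathsf u$, $\mathsf a_1,\dots,\mathsf a_N$, $\mathsf n_{M+1},\dots,\mathsf n_N$ be an orthonormal basis of $\R^p$, and put $\mathsf a_0=0$. Define $N+3$ atoms, each with a cost $c_i$ and a vector $g_i$:
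\[
\begin{array}{lll}
1\le t\le M: & c_t=\dfrac4{5\sqrt t}, & g_t=\mathsf a_t-\frac{t-1}t\mathsf a_{t-1}+\gamma\mathsf u,\\[10pt]
M<t\le N: & c_t=\dfrac4{5\sqrt t}+\dfrac{\gamma^2M}4,\quad & g_t=\mathsf a_t-\frac{t-1}t\mathsf a_{t-1}-\gamma\mathsf u+\mathsf n_t,
\end{array}
\]
and
\[
(c_0,g_0)=(3,-\mathsf a_1),\qquad(c_\star,g_\star)=(0,0),\qquad(c_\circ,g_\circ)=\Big(3,\,-N^{-3}\sum_{t=0}^Ng_t\Big).
\]
Index the rows and columns of $x$ by the atoms. Set $c=\mathrm{diag}(c_i)$, $b=\gamma\mathsf u$ and $Ax=\sum_ix_{ii}(g_i+b)$. On $\X$ we then have $Ax-b=\sum_ix_{ii}g_i$. We identify each atom with the corresponding diagonal matrix unit, and let $x_1$ be atom $0$.

The costs are nonnegative and atom $\star$ is feasible. So $f^\star=0$ and $0\in\Y^\star$. By the choice of $g_\circ$, a strictly positive combination of all the $g_i$ vanishes, so Slater's condition holds.

If we ignore $g_\circ$, the $\mathsf a$-rows, the $\mathsf n$-rows and the $\mathsf u$-row of $A$ have squared operator norms at most $5$, $1$ and $(4M+3)\gamma^2\le1$. Every $g_t$ has norm at most $2$, so $\norm{g_\circ}\le4/N^2$ and $\norm{A}\le3$. The column of atom $N$ shows that $\norm{A}^2\ge2$. Since $L_f=0$ and $D_\X^2=2$, rule \eqref{const} takes the largest $\sigma_k\le1$ with
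\begin{equation}\label{threshold}
\sigma_k\norm{e_k}^2\le\Theta_k,\qquad\text{where}\quad8k^{-3/2}\le\Theta_k=\frac{4\norm{A}^2\sqrt{k+1}}{k^2}\le45k^{-3/2}.
\end{equation}

The matrix $v_k$ is diagonal. Up to a common shift, its entries are the \emph{scores} $c_i+\ip{w_k}{g_i}$, and $d_k$ is the smallest score. We prove by induction that at iteration $k\le N$, atom $k$ has a strictly smaller score than every other atom. It is then the unique oracle output. By the induction hypothesis,
\[
e_j=\frac1{T_j}\sum_{t=1}^{j-1}t\,g_t\quad(2\le j\le k),\qquad w_k=\sum_{j=2}^k\sigma_je_j+\lambda_ke_k .
\]

\paragraph{The ordering coordinates.}
For $j\ge2$, the $\mathsf a$-part of $e_j$ telescopes to $\frac2j\mathsf a_{j-1}$. Hence, for $k\ge2$ and $t\ge2$,
\[
\ip{w_k}{\mathsf a_{t-1}}=\tfrac2t\big(\sigma_t\mathbf 1_{t\le k}+\sqrt{k+1}\,\mathbf 1_{t=k}\big).
\]
Let $\pi_t=\frac4{5\sqrt t}+\ip{w_k}{\mathsf a_t-\frac{t-1}t\mathsf a_{t-1}}$ for $1\le t\le N$. Since $(t-1)t^{-3/2}\le2/5$ and $(k-1)/k\ge1/2$,
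\[
\pi_t\ge0\quad\text{for }t\ne k,\qquad\pi_k\le-\frac1{5\sqrt k}.
\]
The same bounds hold for $k=1$, where $w_1=-\sqrt2\,\mathsf a_1$.

The $\mathsf n$-coordinates of $w_k$ are nonnegative, and $\ip{w_k}{\mathsf n_k}=0$ when $k>M$. Atoms $0$, $\star$ and $\circ$ have nonnegative scores, because $\ip{w_k}{\mathsf a_1}\le1+\sqrt3$ and $\norm{w_k}\le4N$. Write $\ip{w_k}{\mathsf u}=\gamma\zeta_k$. The remaining scores are
\[
\pi_t+\gamma^2\zeta_k\quad(t\le M),\qquad\qquad\pi_t+\gamma^2(M/4-\zeta_k)+\ip{w_k}{\mathsf n_t}\quad(t>M).
\]

\paragraph{First phase.}
For $2\le j\le\min\{k,M+1\}$, we have $\ip{e_j}{\mathsf u}=\gamma$ and $\norm{e_j}^2=4/j^2+\gamma^2\le\Theta_j$. So $\sigma_j=1$. If $k\le M$, it follows that $0\le\zeta_k\le k-1+\sqrt{k+1}\le2M$. As $\gamma^2M=1/(25\sqrt M)$, atom $k$ has score at most $-3/(25\sqrt M)$. Every other atom has score at least $-2/(25\sqrt M)$.

\paragraph{Second phase.}
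Let $k>M$. The first phase gives $\ip{y_{M+1}}{\mathsf u}=\gamma M$. For $M<j\le k$, put $\tau_j=T_j^{-1}\sum_{M<t<j}t\in[0,1]$. Then
\[
\ip{e_j}{\mathsf u}=\gamma(1-2\tau_j)\ge-\gamma\tau_j,\qquad\norm{e_j}^2\ge\frac1{T_j^2}\sum_{M<t<j}t^2\ge\frac{j\,\tau_j}{2T_j}\ge\frac{\tau_j}j .
\]
We used Cauchy--Schwarz and the fact that the indices $t$ have mean at least $j/2$. By \eqref{threshold}, $\sigma_j\tau_j\le45/\sqrt j$. Consequently
\[
\zeta_k\ge M-90\sqrt N-\sqrt{N+1}\ge M/2 .
\]
The term $\gamma^2(M/4-\zeta_k)$, which all atoms $t>M$ share, is thus at most $-\gamma^2M/4$. Among these atoms, atom $k$ is strictly best. All other atoms have nonnegative scores. This completes the induction.

\paragraph{The residuals.}
Each of $x_1,\dots,x_N$ is a convex combination of atoms $0,\dots,N$. All of these have cost at least
\[
\frac{\gamma^2M}4=\frac1{100\sqrt M}\gtrsim N^{-1/4}.
\]
This proves the bound on the objective. The second phase gives $d_N\le-\gamma^2M/4$. Finally, $\tau_N=1-T_{M+1}/T_N\ge3/4$, so
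\[
\norm{Ax_N-b}\ge|\ip{e_N}{\mathsf u}|\ge\gamma/2\gtrsim N^{-3/8}.
\]
This completes the proof. \qed

\end{document}
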